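# Typical finiteness in relative ergodic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi:X\to Y$ be a fibrewise hyperbolic factor map between invertible systems, such as a factor code on a shift of finite type or the projection from a product with an Anosov diffeomorphism. We maximize $\int\phi\,d\mu$ over the invariant lifts $\mu$ of an ergodic measure $\nu$. We assume a Brjuno-type recurrence condition on $\nu$, which holds for positive entropy measures of bi-Lipschitz maps and for Brjuno rotations. For a prevalent Hölder or smooth $\phi$, we prove that the optimal measure is a finite extension of $\nu$. This is the relative form of typical periodic optimization. For a factor code from a mixing shift of finite type onto a nontrivial shift, a Hölder equilibrium state $\nu$, and a prevalent or generic Lipschitz $\phi$, we show that the degree of this extension is the class degree of $\pi$.

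## 1. Introduction

The central prediction of ergodic optimization, due to Hunt and Ott [10] and Yuan and Hunt [21], is that a typical regular function on a hyperbolic system is maximized on a periodic orbit. Contreras [5] proved this for generic Lipschitz functions over expanding maps. Prevalent versions were obtained by Gao, Shen and Zhang [7] for smooth functions over analytic expanding circle maps, and by Hao, Koval and Li [9] for Lipschitz functions on shifts of finite type.

Guo and McGoff [8] developed ergodic optimization under linear constraints. One of their main examples is the relative problem, which also arises in statistical inference [13]. Let $\pi:(X,T)\to(Y,S)$ be a factor map, let $\nu$ be an ergodic measure on $Y$, and let $M_\nu(X,T)$ be the set of invariant probability measures that project to $\nu$. The problem is
$$F(\phi)=\max_{\mu\in M_\nu(X,T)}\int\phi\,d\mu .$$
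They show that a typical $\phi$ has a unique optimal measure. We ask what this measure looks like.

Write $\mu=\int\mu_y\,d\nu(y)$ for the disintegration over $Y$. We call $\mu$ *$k$-to-one* if almost every $\mu_y$ is uniform on $k$ points. If $Y$ is a point, an ergodic $k$-to-one measure is a periodic orbit. So the relative form of the Hunt–Ott prediction is that typical optimal measures are finite-to-one. Cheng, Li, Tang and Zhang [4] name the extension of typical periodic, or zero entropy, optimization to random systems as the eventual goal of their theory.

Throughout, $T$ is a bi-Lipschitz homeomorphism of a compact metric space $X$ of finite upper box dimension, $S$ is a homeomorphism of a compact metric space $Y$, and $\pi$ is Lipschitz. A *$\delta$-chain* is a sequence $(z_t)$ in $X$ with $\pi z_{t+1}=S\pi z_t$ and $d(Tz_t,z_{t+1})\le\delta$. We call $\pi$ *fibrewise hyperbolic* if there are $\varepsilon_0,C_0>0$ and $\theta\in(0,1)$ with two properties.

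- **(H1)** If $\pi x=\pi x'$ and $d(T^ix,T^ix')\le\varepsilon_0$ for $|i|\le N$, then $d(x,x')\le C_0\theta^N$.
- **(H2)** If $(z_t)_{t\ge0}$ is a $\delta$-chain and $\delta\le\varepsilon_0$, then some $x$ with $\pi x=\pi z_0$ satisfies $d(T^tx,z_t)\le C_0\delta$ for all $t\ge0$.

**Example 1.1 (Factor codes).** Every factor code on a two-sided shift of finite type is fibrewise hyperbolic. On shift spaces we use the metric $d(x,x')=\theta^{\min\{|i|:\,x_i\ne x_i'\}}$.

**Example 1.2 (Forced hyperbolic systems).** Let $S$ be bi-Lipschitz and let $Y$ have finite upper box dimension. The product of $S$ with an Anosov diffeomorphism, a locally maximal hyperbolic set, or a shift of finite type is fibrewise hyperbolic over $Y$. So is the map $(y,z)\mapsto(Sy,Az+h(y))$, where $A$ is a hyperbolic toral automorphism and $h$ is Lipschitz.

Apart from ergodicity, we assume only that orbits in the base do not return too quickly.

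- **(R)** There is a nondecreasing sequence of positive integers $L_n$ with $\sum_n1/L_n<\infty$ such that each $y$ in some set of positive $\nu$-measure satisfies, for all large $n$,
$$d(S^ky,y)>e^{-n}\quad\text{whenever }0<|k|\le L_n .$$

Condition (R) holds whenever $S$ is bi-Lipschitz and $\nu$ has positive entropy. It also holds for Brjuno circle rotations and Diophantine toral translations (Proposition 2.3).

A Fréchet space $E$ of functions on $X$ is *admissible* if it is dense in $C(X)$, embeds continuously in some Hölder space $C^\alpha(X)$, and has polynomial bump functions. The last requirement means that for $x\in X$ and $r\in(0,1)$ there is $g_{x,r}:X\to[0,1]$ in $E$, equal to $1$ on the closed ball $B(x,r)$ and to $0$ off $B(x,2r)$, and that each continuous seminorm of $g_{x,r}$ is bounded by a polynomial in $1/r$, uniformly in $x$. Hölder spaces are admissible, as is $C^k(X)$ for $1\le k\le\infty$ when $X$ is a closed manifold.

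**Theorem 1.3 (Finiteness).** *Let $\pi$ be fibrewise hyperbolic, let $\nu$ be ergodic and satisfy (R), and let $E$ be admissible. For a prevalent $\phi\in E$, the optimal measure in $M_\nu(X,T)$ is unique and is $k$-to-one for some finite $k$.*

No independence or mixing is required of $\nu$, and the theorem covers $C^\infty$ functions in every dimension. Condition (R) fails for periodic measures and for Sturmian subshifts, so the theorem does not contain the unconstrained results above. We do not know whether (R) can be removed.

For factor codes and Gibbs measures we can determine $k$. The *class degree* $c_\pi$ was introduced by Allahbakhshi and Quas [1] to bound the number of ergodic measures of maximal relative entropy. It equals one for the projection of a product of two mixing shifts of finite type. Call $x\in X$ a *ground state* for $\phi$ if
$$\sum_{i\in\mathbb Z}\bigl(\phi(T^ix')-\phi(T^ix)\bigr)\le0$$
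for every $x'\in X$ that has $\pi x'=\pi x$ and differs from $x$ in finitely many coordinates.

**Theorem 1.4 (Degree).** *Let $\pi$ be a factor code from a mixing shift of finite type $X$ onto a shift $Y$ with more than one point. Let $\nu$ be the equilibrium state of a Hölder function on $Y$.*

1. *For a prevalent $\phi\in\operatorname{Lip}(X)$, almost every fibre contains exactly $c_\pi$ ground states, and the unique optimal measure is uniform on them. If $c_\pi=1$, the ground state is a finitary function of $y$.*
2. *The set of $\phi\in\operatorname{Lip}(X)$ whose optimal measure is unique and $c_\pi$-to-one is residual.*

The closest earlier results that we know assume independent forcing. Mairesse [12] introduced a memory loss property for random max-plus matrices, and Merlet [14] proved it generic in the i.i.d. case. This is a finite-range counterpart of Lemma 5.2. E, Khanin, Mazel and Sinai [6] proved uniqueness of the global minimizer for the white-in-time forced Burgers equation.

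The idea behind Theorem 1.3 is that the base acts as a clock. Before $y$ returns, a bump function on $X$ can reward a single point of an orbit segment. Hence a typical $\phi$ rarely admits two nearly optimal segments with the same ends. Applied to Markov approximations of the optimal measure, this bounds the total entropy of its fibres.

We borrow several devices. The random perturbation is a Hilbert brick, as in Bochi and Zhang [2], and Section 3 is in the spirit of the isolation lemma of [16]. Switching between conditionally independent lifts comes from Petersen, Quas and Shin [19]. The last step of Lemma 5.2 is a locking argument of the kind used in [21].

**Organization of the rest of the paper.** Section 2 collects preliminaries, and Section 3 contains the perturbation estimate. Theorems 1.3 and 1.4 are proved in Sections 4 and 5.

## 2. Background and preliminary results

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $[\psi]_\alpha$ for the Hölder seminorm.

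### 2.1. Prevalence and uniqueness

A subset of $E$ is *shy* if it lies in a Borel set all of whose translates are null for some compactly supported probability measure. Its complement is then *prevalent*. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [11].

For separable spaces the next fact is in [8], following Morris [15]. We include a proof because Hölder spaces need not be separable.

**Lemma 2.1.** *For a prevalent $\phi\in E$, the optimal measure is unique and ergodic.*

*Proof.* Choose a sequence $h_j\in E$ that is dense in $C(X)$. The set of $\phi$ for which the convex function $\tau\mapsto F(\phi+\tau h_j)$ is not differentiable at $0$ is Borel. It meets each line parallel to $h_j$ in a countable set, so it is shy. Outside these sets, all optimal measures give the same integral to each $h_j$, and so they coincide. Since $\nu$ is ergodic, almost every ergodic component of an optimal measure lies in $M_\nu(X,T)$ and is optimal. ∎

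### 2.2. Thin partitions and recurrence

A finite Borel partition is *thin* for a probability measure if, for all $r>0$, the set of points within distance $r$ of an atom other than their own has measure at most $Cr$.

**Lemma 2.2.** *Every Borel probability measure on a compact metric space has thin partitions of arbitrarily small diameter.*

*Proof.* Around each point choose a small open ball whose measure, as a function of the radius, is differentiable at that radius. Take the partition generated by a finite subcover. ∎

**Proposition 2.3.** *An ergodic measure $\nu$ satisfies (R) in each of the following cases.*

1. *$S$ is bi-Lipschitz and $\nu$ has positive entropy.*
2. *$S$ is an irrational circle rotation whose continued fraction denominators satisfy the Brjuno condition $\sum_j(\log q_{j+1})/q_j<\infty$.*
3. *$S$ is a toral translation by $\omega$, and $\|k\omega\|\ge c|k|^{-\tau}$ for some $c,\tau>0$ and all $k\neq0$.*

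*Proof.* (1) Choose a thin partition with entropy rate $h>0$, and let $\Lambda\ge1$ be a Lipschitz constant for $S^{\pm1}$. By Borel–Cantelli, for almost every $y$ and all large $m$, every point within $(e\Lambda)^{-m}$ of $y$ has the same name as $y$ on $[-m,m]$. The Ornstein–Weiss theorem [17] says that the first return time of a name of length $m$ is almost surely $e^{(h+o(1))m}$. Applying it to $S$ and $S^{-1}$ gives (R) with $L_n=\lceil e^{cn}\rceil$ for small $c$.

(2) If $0<|k|<q_j$, then $d(S^ky,y)>1/(2q_j)$. For large $n$, put $L_n=q_j-1$, where $2q_j\le e^n<2q_{j+1}$. Each $j$ is used at most $1+\log q_{j+1}$ times, so $\sum 1/L_n<\infty$.

(3) Again $L_n=\lceil e^{cn}\rceil$ works for small $c$. ∎

### 2.3. Random chains

**Lemma 2.4.** *Let $(z_0,\dots,z_L)$ be a random $\delta$-chain with $\delta\le\varepsilon_0$. Suppose that $z_0$ and $z_L$ have the same law, and that this law projects to $\nu$. Then every $\psi\in C^\alpha(X)$ satisfies*
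$$\mathbb E\sum_{t<L}\psi(z_t)\le L\bigl(F(\psi)+[\psi]_\alpha(C_0\delta)^\alpha\bigr).$$

*Proof.* Repeatedly append a copy of the chain, conditioned to start at the current endpoint. This gives an infinite $\delta$-chain whose successive blocks of length $L$ have the original law. Almost surely $\pi z_0$ is generic for $\nu$. If $x$ is given by (H2), every limit of its empirical measures then lies in $M_\nu(X,T)$. Hence
$$\limsup_{m\to\infty}\frac1m\sum_{t<m}\psi(z_t)\le F(\psi)+[\psi]_\alpha(C_0\delta)^\alpha$$
almost surely. Fatou's lemma finishes the proof. ∎

## 3. Isolation

Put $s_N=\theta^{\alpha N/2}$. A sequence of finite sets $\mathcal G_N\subset E$ of $[0,1]$-valued functions is *tame* if $|\mathcal G_N|\le e^{o(N)}$ and $\max_{g\in\mathcal G_N}\|g\|\le e^{o(N)}$ for each continuous seminorm.

**Lemma 3.1.** *Let $(\mathcal G_N)$ be tame. Let $f_N:E\to\mathbb R$ be continuous convex functions with $0\le f_N(\phi+sg)-f_N(\phi)\le s$ for all $\phi\in E$, $g\in\mathcal G_N$ and $s\ge0$. Then a prevalent $\phi$ satisfies, for all large $N$,*
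$$\sum_{g\in\mathcal G_N}\bigl(f_N(\phi+s_Ng)+f_N(\phi-s_Ng)-2f_N(\phi)\bigr)\le s_N^{3/2}.\tag{3.1}$$

*Proof.* Let $\|\cdot\|_j$ be increasing seminorms defining the topology of $E$. If $j(N)\to\infty$ slowly enough, then
$$a_N=N^{-2}\Bigl(1+\sum_{g\in\mathcal G_N}\|g\|_{j(N)}\Bigr)^{-1}$$
satisfies $a_N\ge e^{-o(N)}$. Let the $\xi_{N,g}$ be independent and uniform on $[-a_N,a_N]$. The series $\xi=\sum_{N,g}\xi_{N,g}\,g$ converges in $E$, uniformly in the coefficients, so its law has compact support.

A convex function $h:\mathbb R\to\mathbb R$ with slopes in $[0,1]$ has a second derivative of total mass at most one. Therefore
$$\int_{\mathbb R}\bigl(h(\tau+s)+h(\tau-s)-2h(\tau)\bigr)\,d\tau\le s^2 .$$
Fix $\phi_0\in E$ and put $\phi=\phi_0+\xi$. For each $g$, apply this bound in the variable $\xi_{N,g}$. The left side of (3.1), which is nonnegative, then has expectation at most $|\mathcal G_N|s_N^2/(2a_N)$. So (3.1) fails with probability at most $s_N^{1/2}e^{o(N)}$, which is summable. The set of $\phi$ that satisfy (3.1) eventually is $F_\sigma$, and Borel–Cantelli completes the proof. ∎

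The next proposition says that nearly optimal chains with the same ends visit nearly the same points.

**Proposition 3.2.** *Let $r_N\in(0,1)$ satisfy $\log(1/r_N)=o(N)$. For a prevalent $\phi\in E$ and every $K>0$, the following holds for all $N\ge N_0(\phi,K)$ and all $L\ge1$.*

*Let $(z_t)_{t=0}^L$ and $(z'_t)_{t=0}^L$ be random $K\theta^N$-chains with $z_0=z_0'$ and $z_L=z_L'$. Suppose that both endpoints have the same law $\mu\in M_\nu(X,T)$, and that*
$$\mathbb E\sum_{t<L}\bigl(\phi(z_t)+\phi(z'_t)\bigr)\ge2LF(\phi)-KL\theta^{\alpha N}.\tag{3.2}$$
*Then*
$$\mathbb P\bigl(\text{some }t<L\text{ has }d(z_t,z'_u)>3r_N\text{ for all }u<L\bigr)\le2L\theta^{\alpha N/4}.\tag{3.3}$$

*Proof.* Let $\mathcal G_N$ consist of the functions $g_{x,r_N}$, with $x$ in an $r_N$-dense set of least cardinality. This sequence is tame, because $X$ has finite box dimension. Take $\phi$ as in Lemma 3.1 with $f_N=F$, and write $s=s_N$.

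For $g\in\mathcal G_N$ put $D_g=\bigl|\sum_{t<L}(g(z_t)-g(z_t'))\bigr|$. Let $z^+$ be whichever chain has the larger $g$-sum, and let $z^-$ be the other. Both are random chains with the original endpoints. Apply Lemma 2.4 to $z^+$ with $\phi+sg$ and to $z^-$ with $\phi-sg$, and add the results. We have $\theta^{\alpha N}=s^2$, and $s[g]_\alpha\le1$ for large $N$. So (3.2) gives
$$s\,\mathbb ED_g\le L\bigl(F(\phi+sg)+F(\phi-sg)-2F(\phi)+Cs^2\bigr),$$
with $C$ independent of $N$, $L$ and the chains. By (3.1), for large $N$,
$$\sum_g\mathbb ED_g\le L\bigl(s^{1/2}+Cs|\mathcal G_N|\bigr)\le2Ls^{1/2}.$$
On the event in (3.3), some $g$ equals $1$ at $z_t$ and vanishes at every $z'_u$ with $u<L$. For this $g$ we have $D_g\ge1$, so Markov's inequality gives (3.3). ∎

## 4. Finiteness

*Proof of Theorem 1.3.*

**Step 1: scales.** These choices do not depend on $\phi$. Choose a set $G\subset Y$ of positive measure on which the inequality in (R) holds for all $n$ beyond a fixed threshold.

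Pick positive integers $k_n\to\infty$ with $\sum k_n/L_n<\infty$. Let $n(N)$ be the nondecreasing sequence that takes the value $n$ exactly $k_n$ times, and put $\ell_N=\min(L_{n(N)},N^2)$. Then
$$n(N)=o(N),\qquad\sum_N1/\ell_N<\infty,\qquad N=o(\ell_N).$$
The last property follows from the second, since $\ell_N$ is nondecreasing.

By the ergodic theorem, for almost every $y$ the distance from an integer $i$ to $\{j:S^jy\in G\}$ is $o(|i|)$. Egorov's theorem gives a set $Y_1$ of positive measure and integers $m_N=o(N)$ with the following property. For all large $N$ and all $y\in Y_1$, each of the times $\pm(N+1)$ is within $m_N$ of a visit of $y$ to $G$.

Let $\Lambda\ge1$ be a Lipschitz constant for $T$, $T^{-1}$ and $\pi$, and set
$$r_N=\tfrac14\Lambda^{-m_N-1}e^{-n(N)-\sqrt N}.$$
Take $\phi$ in the prevalent set given by Lemma 2.1 and Proposition 3.2, and let $\mu$ be its optimal measure.

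**Step 2: two Markov chains.** Let $\mathcal P$ be a partition of diameter at most $\varepsilon_0$ that is thin for $\mu$. Let $p_i(x)$ be the atom containing $T^ix$, and define
$$u_N(y)=H_{\mu_y}(p_{-N},\dots,p_N).$$
This is nondecreasing in $N$. We shall show that its limit $u_\infty$ is finite almost everywhere on $Y_1$.

Fix $Q\ge1$ and a large $N$. How large $N$ must be will not depend on $Q$. Put $L=\ell_N$ and $J=[3N,L-3N]\cap\mathbb Z$, so that $|J|\ge L/2$.

Sample $y$ from $\nu$. Given $y$, let $(w_i)_{-N\le i\le L+N}$ be the inhomogeneous Markov chain of order $2N+1$ whose blocks of length $2N+2$ have the same laws as those of $(p_i)$ under $\mu_y$. The windows
$$\omega_t=(w_{t-N},\dots,w_{t+N}),\qquad0\le t\le L,$$
form a Markov chain. Write $H_y$ for entropy given $y$. Since $T_*\mu_y=\mu_{Sy}$, we have $H_y(\omega_t)=u_N(S^ty)$.

Let
$$\mathcal T=\{t\in J:\ S^ty\in Y_1,\ u_N(S^ty)<Q\}.$$
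If $\mathcal T$ is nonempty, let $a$ and $b$ be its least and greatest elements, and put $\mathcal T^\circ=\mathcal T\setminus\{a,b\}$. Form $\omega'$ from $\omega$ by resampling the windows strictly between $a$ and $b$, conditionally independently given $(y,\omega_a,\omega_b)$. If $\mathcal T$ is empty, put $\mathcal T^\circ=\varnothing$ and $\omega'=\omega$. Given $y$, the chains $\omega$ and $\omega'$ have the same law.

Sample $z_t$ from $\mu_{S^ty}$ conditioned on $(p_{-N},\dots,p_N)=\omega_t$. Sample $z'_t$ in the same way from $\omega'_t$, taking $z'_0=z_0$ and $z'_L=z_L$. Every $z_t$ and $z'_t$ has law $\mu$, so (3.2) holds. The points $Tz_t$ and $z_{t+1}$ lie in one fibre and have the same name on $[-N,N-1]$. By (H1), both sequences are $C_0\theta^{N-1}$-chains. Thus (3.3) applies.

**Step 3: the end windows almost determine the symbols we need.** Let $V$ be the list of symbols $w_{t\pm(N+1)}$ for $t\in\mathcal T^\circ$. It is a function of $\omega_a,\dots,\omega_b$. Define $w'$ and $V'$ from $\omega'$ in the same way.

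Discard the event that some $T^kz_j$, with $j<L$ and $|k|\le m_N$, lies within $e^{-\sqrt N}$ of an atom other than its own. By thinness, this event has probability at most $CLNe^{-\sqrt N}$.

Suppose that $V\ne V'$, say $w_i\ne w'_i$ with $i=t\pm(N+1)$ and $t\in\mathcal T^\circ$. Since $S^ty\in Y_1$, there is $j\in[0,L)$ with $S^jy\in G$ and $|i-j|\le m_N\le N$. The points $T^{i-j}z_j$ and $T^{i-j}z'_j$ lie in different atoms, so
$$d(z_j,z'_j)\ge\Lambda^{-m_N}e^{-\sqrt N}>3r_N .$$
For every other $u\in[0,L)$, the definition of $G$ gives
$$d(z_j,z'_u)\ge\Lambda^{-1}d(S^jy,S^uy)>\Lambda^{-1}e^{-n(N)}>3r_N .$$
So the event in (3.3) occurs. It follows that
$$\mathbb P(V\neq V')\le2L\theta^{\alpha N/4}+CLNe^{-\sqrt N}.$$

Put $\eta(y)=H_y(V\mid\omega_a,\omega_b)$, with $\eta(y)=0$ if $\mathcal T$ is empty. Given $(y,\omega_a,\omega_b)$, the list $V'$ is an independent guess for $V$. Fano's inequality therefore gives
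$$\eta(y)\le\log2+2L\log|\mathcal P|\cdot\mathbb P(V\ne V'\mid y).$$
As $L\le N^2$, we obtain $\int\eta\,d\nu\le1$ for large $N$.

**Step 4: entropy increments.** The process $w$ has the same $(2N+2)$-block laws as $p$. Hence, for $t\in J$,
$$u_{N+1}(S^ty)-u_N(S^ty)\le H_y(w_{t+N+1}\mid\omega_t)+H_y(w_{t-N-1}\mid\omega_t).\tag{4.1}$$
For $t\in\mathcal T^\circ$, the Markov property shows that the first term on the right equals $H_y(w_{t+N+1}\mid\omega_a,\dots,\omega_t)$. This can only increase if we condition instead on $\omega_a$ and the symbols $w_{t'+N+1}$ with $t'\in\mathcal T^\circ$ and $t'<t$. The chain rule now yields
$$\sum_{t\in\mathcal T^\circ}H_y(w_{t+N+1}\mid\omega_t)\le H_y(V\mid\omega_a)\le H_y(\omega_b)+\eta(y)\le Q+\eta(y).$$
Reversing time gives the same bound for the sum of the second terms in (4.1).

Define
$$v_N=\mathbf 1_{Y_1}\cdot\bigl(\min(u_{N+1},Q)-\min(u_N,Q)\bigr).$$
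Then $v_N(S^ty)=0$ for $t\in J\setminus\mathcal T$, and the times $a$ and $b$ contribute at most $Q$ each. Consequently
$$\sum_{t\in J}v_N(S^ty)\le4Q+2\eta(y).$$
Integrating gives
$$\int v_N\,d\nu\le\frac{12Q}{\ell_N}.\tag{4.2}$$

**Step 5: atoms.** Sum (4.2) over $N\ge N_1$, divide by $Q$, and let $Q\to\infty$. Since $u_{N_1}$ is bounded, we get
$$\nu\bigl(Y_1\cap\{u_\infty=\infty\}\bigr)\le12\sum_{N\ge N_1}\frac1{\ell_N}.$$
The right side tends to zero as $N_1\to\infty$. So $u_\infty(y)<\infty$ for almost every $y\in Y_1$.

For such $y$ and each $N$, some name on $[-N,N]$ has $\mu_y$-probability at least $e^{-u_\infty(y)}$. By (H1), the corresponding subset of the fibre has diameter at most $C_0\theta^N$. By compactness, $\mu_y$ has an atom.

The function $x\mapsto\mu_{\pi x}(\{x\})$ is $T$-invariant and is positive on a set of positive measure. Since $\mu$ is ergodic, it is almost everywhere a positive constant. This constant must be $1/k$ for an integer $k$, and $\mu$ is $k$-to-one. ∎

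## 5. Degree

We now work under the hypotheses of Theorem 1.4, with $E=\operatorname{Lip}(X)$ and $\alpha=1$. For an interval $I\subset\mathbb Z$ write $\phi_I(x)=\sum_{i\in I}\phi(T^ix)$. If $x$ and $x'$ agree on the $m$-neighbourhood of $I$, then
$$|\phi_I(x)-\phi_I(x')|\le C\theta^m.\tag{5.1}$$

**Lemma 5.1.** *The ground states form a closed invariant set that supports every optimal measure.*

*Proof.* Suppose a finite change of $x$ within its fibre gains $\gamma>0$. If $w$ is a long enough central word of $x$, then the same change gains at least $\gamma/2$ at every occurrence of $w$, in any point. So the complement of the set of ground states is open. Invariance is clear.

Suppose also that $\mu\in M_\nu(X,T)$ has $\mu[w]>0$. Make the change at every occurrence of $w$ that starts at a multiple of $|w|$, and average the resulting measure over $|w|$ shifts. This gives an element of $M_\nu(X,T)$ with a larger integral. ∎

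### 5.1. Reduction to class degree one

Yoo [20, Theorem 3.4 and Lemma 4.6] proved that $\pi=\pi_2\circ\pi_1$, where $\pi_1:X\to\widetilde Y$ has class degree one and $\pi_2:\widetilde Y\to Y$ is finite-to-one of degree $c_\pi$. He also showed that $\nu$ has a unique invariant lift $\widetilde\nu$ to $\widetilde Y$, and that it is a Hölder equilibrium state. So $\nu$ and $\widetilde\nu$ have the same lifts to $X$. By uniqueness, $\widetilde\nu$ is uniform on the $c_\pi$ points of almost every fibre of $\pi_2$.

Suppose Theorem 1.4 holds for $\pi_1$. A ground state for $\pi$ is also one for $\pi_1$, so almost every fibre of $\pi$ contains at most $c_\pi$ ground states. The optimal measure projects to $\widetilde\nu$ and is carried by ground states for $\pi$. Hence there are exactly $c_\pi$ of them, with equal masses. Part (2) transfers as well.

We may therefore assume that $c_\pi=1$. After recoding, $X$ is a one-step shift and $\pi$ is a one-block code. By [1], class degree one means that $Y$ has a word $W$ all of whose lifts can be rerouted through one common symbol, keeping their end symbols. So if $\pi x$ and $\pi x'$ both show $W$ at the same place, we can *splice* the past of $x$ to the future of $x'$ there, keeping the image $W$.

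In particular, let $x$ be a ground state, let $\pi x'=\pi x$ on $I$, and suppose $W$ occurs in $I$ at bounded distance from each end. Splicing twice gives
$$\phi_I(x)\ge\phi_I(x')-C.\tag{5.2}$$

The measure $\nu$ is the image of a Gibbs measure on the minimal right-resolving cover of $Y$, which is a mixing shift of finite type. The Gibbs property [3] gives two facts.

- **(G1)** Every word $w$ of $Y$ satisfies $e^{-C|w|}\le\nu[w]\le Ce^{-c|w|}$.
- **(G2)** Let $B$ depend on coordinates $\le i$ and $B'$ on coordinates $\ge i+t$. Then $\nu(B\cap B')\le C\nu(B)\nu(B')$ if $t\ge1$, and $\nu(B\cap B')\ge c\,\nu(B)\nu(B')$ if $t\ge t_0$, for a fixed $t_0$.

If a word repeats at a given lag, its second occurrence is determined by earlier coordinates. Hence
$$\nu\{\text{some word of length }n\text{ starts twice in }[0,L]\}\le CL^2e^{-cn}.\tag{5.3}$$

### 5.2. A synchronizing periodic point

We use the following theorem of Hao, Koval and Li [9, Theorem 1.1]. *On a one-sided shift of finite type with a standard metric, a prevalent Lipschitz function has a neighbourhood on which a single periodic measure is the unique maximizing measure.*

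**Lemma 5.2.** *For a prevalent $\phi$ there is a periodic point $x^*\in X$ such that no other point in its fibre is a ground state.*

*Proof.* Choose a periodic $x^0\in X$ whose image $y^0$ contains $W$, and let $q$ be the least period of $y^0$. Since $X$ is mixing and $Y$ is nontrivial, some finite modification $x^1$ of $x^0$ has image $y^1\ne y^0$. Let $X^0$ be the preimage of the orbit of $y^0$. It is a shift of finite type.

**Step 1: a periodic orbit with a gap.** Given a periodic orbit $O\subset X^0$ of period $p$, call a position $i$ *irregular* for $x$ if $x_{[i,i+p]}$ is not a word of $O$. Along a run of regular positions, $x$ follows a single point of $O$. We claim that for a prevalent $\phi$ there are $O$ and $\kappa>0$ such that every invariant probability measure $\lambda$ on $X^0$ satisfies
$$\int\phi\,d\lambda\le\int\phi\,d\mu_O-\kappa\,\lambda\{x:0\text{ is irregular for }x\},\tag{5.4}$$
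where $\mu_O$ is the invariant measure on $O$.

The quoted theorem gives (5.4) for prevalent one-sided functions on $X^0$ that are Lipschitz for the parameter $\theta^{1/2}$: add a small multiple of the indicator function in (5.4). By Sinai's lemma [18, Proposition 1.2], every $\phi\in E$ has the same integrals on $X^0$ as such a function.

Conversely, expand a one-sided function linearly as $f=\sum f_n$, where $f_n$ depends on $x_{[0,n]}$, vanishes on words not in $X^0$, and satisfies $\|f_n\|_\infty\le C\theta^{n/2}\|f\|$. The map $f\mapsto\sum f_n\circ T^{-\lfloor n/2\rfloor}$ is bounded and linear into $E$, and it preserves integrals on $X^0$. Condition (5.4) defines an $F_\sigma$ set and depends only on these integrals. Pushing forward the measure that witnesses prevalence proves the claim.

Subtract from $\phi$ a constant and a locally constant coboundary, both linear in $\phi|_O$, so that $\phi$ vanishes on $O$. This does not change the ground states.

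For a point $z$ with a finite number $\iota(z)$ of irregular positions, put $A(z)=\sum_{i\in\mathbb Z}\phi(T^iz)$. If $z\in X^0$, close it up by longer and longer runs along $O$ and apply (5.4). This gives
$$A(z)\le-\kappa\,\iota(z).\tag{5.5}$$
If $\pi x$ follows a shift of $y^0$ on an interval $I$, splice $x$ to points of $O$ at both ends of $I$. Then (5.5) gives
$$\phi_I(x)\le C-\kappa\,\#\{\text{irregular positions of }x\text{ in }I\}.\tag{5.6}$$
By (5.2), with $x'\in O$, a ground state has at most $C$ irregular positions in any such interval.

**Step 2: a unique best passage through $y^1$.** Let $\mathcal Z$ be the set of $z\in\pi^{-1}(y^1)$ with $\iota(z)<\infty$. It is countable, and splicing shows that it is nonempty. By (5.6), $A(z)\le C-\kappa\iota(z)$ on $\mathcal Z$. So $A^*=\sup_{\mathcal Z}A$ is finite.

Only finitely many $z\in\mathcal Z$ have $A(z)>A^*-\kappa/2$. Indeed, such $z$ have boundedly many irregular positions. If one of these is far from the origin, a long regular run separates it from the region where $y^1\ne y^0$. Cut in the middle of that run and continue both halves along $O$. We get $z'\in\mathcal Z$ and $z''\in X^0$ with $\iota(z'')\ge1$. By (5.1) and (5.5),
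$$A(z)=A(z')+A(z'')+o(1)\le A^*-\kappa+o(1)$$
as the run gets long. So the irregular positions lie in a bounded interval, which leaves finitely many possibilities for $z$.

For distinct $z,z'\in\mathcal Z$, the difference $A(z)-A(z')$ is a continuous linear functional of the original $\phi$. It is nonzero. To see this, note that $\{i:y^1_i\ne y^1_{i+q}\}$ is finite and nonempty, so a long central word of $y^1$ occurs once in $y^1$ and never in $y^0$. The indicator function of a long central word of $z$ therefore has $A(z)=1$ and $A(z')=0$.

There are countably many triples $(O,z,z')$, and proper closed subspaces are shy. So, for a prevalent $\phi$, there are $z^*\in\mathcal Z$ and $\gamma>0$ with
$$A(z^*)=A^*,\qquad A(z)\le A^*-\gamma\quad\text{for all other }z\in\mathcal Z.$$

**Step 3: repeating the passage.** Choose $K$ so that, on each side of $(-K,K)$, we have $y^1=y^0$ and $z^*$ follows $O$. Both tails of $z^*$ lie on the same orbit. So for every large $P$ in a suitable residue class modulo $p$, there is a $P$-periodic $x^*$ that agrees with $z^*$ on $[-P+K,P-K]$. Choose $m$ large, and then such a $P$ much larger. The constants below do not depend on $m$ or $P$.

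Let $x$ be a ground state with $\pi x=\pi x^*$. By Step 1, each interval $[jP+K,(j+1)P-K]$ contains a window $[t_j-m,t_j+m]$ on which $x$ follows $O$. Put $I_j=[t_{j-1},t_j)$. Continue $x|_{I_j}$ along $O$ through the windows at its two ends, and shift by $jP$. This gives a point $z_j\in\mathcal Z$, and (5.1) shows that
$$\phi_{I_j}(x)-\phi_{I_j}(x^*)\le A(z_j)-A^*+C\theta^m.$$

Call $j$ *bad* if $z_j\ne z^*$. If $j$ is not bad, then $x=x^*$ on the $m$-neighbourhood of $I_j$. By (5.1), a whole run of such indices contributes at most $C\theta^m$. Hence, if $I$ is a union of consecutive intervals $I_j$ of which $\beta\ge1$ are bad, then
$$\phi_I(x)-\phi_I(x^*)\le-\beta\gamma+(2\beta+1)C\theta^m\le-\beta\gamma/2.$$
By (5.2) there are only finitely many bad indices, so $x^*$ is a finite modification of $x$. Let $I$ increase to $\mathbb Z$. Since $x$ is a ground state, there can be no bad index. Thus $x=x^*$. ∎

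Put $y^*=\pi x^*$. By compactness there is $R$ such that every ground state $x$ satisfies
$$\pi x=y^*\text{ on }[i-R,i+R]\ \Longrightarrow\ x_i=x^*_i.\tag{5.7}$$

### 5.3. Forcing words

Long stretches of $y^*$ force all ground states to agree, but they are exponentially rare. We next force agreement at a cost that is subexponential in the length of the agreement.

**Lemma 5.3.** *For a prevalent $\phi$ there is $C_1$ with the following property. For all large $M$ there is a set $\Omega_M\subset Y$, depending only on the coordinates in $[-3M^2,3M^2]$, such that $\nu(\Omega_M)\ge e^{-C_1M}$ and all ground states over any one point of $\Omega_M$ agree on $[-M^2,M^2]$.*

*Proof.* First fix an arbitrary periodic $x^*\in X$, with image $y^*$. Put $I=[-2M^2,2M^2]$ and $n=\lfloor\sqrt M\rfloor$. Let $\Omega'_M$ be the set of $y$ with two properties.

- The point $y$ agrees with $y^*$ on the $2M$-neighbourhoods of the two endpoints of $I$.
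- In the part of $I$ at distance at least $2M+t_0$ from its endpoints, the words of length $n$ in $y$ are distinct and do not occur in $y^*$.

By (G1) and (5.3), the second property has probability tending to one. So (G1) and (G2) give $\nu(\Omega_M')\ge e^{-CM}$.

For $y\in\Omega'_M$, a word of radius $n+t_0$ centred in $[-M^2,M^2]$ occurs in $y$ with no other centre in $I$. Indeed, another occurrence would contain a block of length $n$ lying wholly in one of the regions above.

Let $\mathcal X(y)$ be the finite set of $z\in X$ with $z=x^*$ off $I$ and $\pi z=y$ on $I$. Define
$$f_M(\phi)=\frac1{|I|}\,\mathbb E_\nu\Bigl[\max_{z\in\mathcal X(y)}\phi_I(z)\Bigm|\Omega'_M\Bigr],$$
where an empty maximum is zero. Let $\mathcal G_M$ consist of the indicator functions of the central cylinders of radius $n+t_0$. Lemma 3.1 applies with index $M$. There are countably many periodic points, so a prevalent $\phi$ satisfies (3.1) eventually for each choice of $x^*$. Now let $x^*$ be the point from Lemma 5.2.

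Call $y\in\Omega_M'$ *ambiguous* if there are ground states $x,x'$ that differ somewhere in $[-M^2,M^2]$ and whose images agree with $y$ on $[-3M^2,3M^2]$. By (5.7), both agree with $x^*$ on the $M$-neighbourhoods of the endpoints of $I$. Replacing them by $x^*$ off $I$ gives $z,z'\in\mathcal X(y)$.

The restriction to $I$ of any element of $\mathcal X(y)$ can be pasted into $x$ or $x'$. So, by (5.1), both $\phi_I(z)$ and $\phi_I(z')$ are within $C\theta^M$ of the maximum.

Let $g\in\mathcal G_M$ be given by the word of $z$ centred at a disagreement in $[-M^2,M^2]$. Then $g_I(z)=1$ and $g_I(z')=0$. With $s=s_M=\theta^{M/2}$, we get
$$\max(\phi+sg)_I+\max(\phi-sg)_I-2\max\phi_I\ge s-C\theta^M\ge s/2,$$
where the maxima are over $\mathcal X(y)$. For all other pairs $(y,g)$ the left side is nonnegative. Hence (3.1) yields
$$\nu(\text{ambiguous}\mid\Omega'_M)\le2|I|\,s^{1/2},$$
which tends to zero. Let $\Omega_M$ be the set of points of $\Omega'_M$ that are not ambiguous. ∎

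### 5.4. Proof of Theorem 1.4

Take $\phi$ in the prevalent set given by Lemma 5.3 and by Proposition 3.2, the latter with
$$r_N=\theta^{n}/4,\qquad n=\lfloor N^{3/4}\rfloor.$$
Let $\mu$ be an optimal measure. Let $D$ be the closed set of $y$ over which two ground states differ at coordinate $0$. We show that $\nu(D)=0$.

Put $N=M^2$ and $L=2\lceil e^{2C_1M}\rceil$. Sample $x$ from $\mu$ and let $y=\pi x$. The following two events have probability tending to one as $M\to\infty$.

- There are $a\in[0,L/2)$ and $b\in(L/2,L]$ with $S^ay,S^by\in\Omega_M$. To see this, use (G2) at times spaced $7M^2$ apart. The probability of failure is at most $2(1-ce^{-C_1M})^{L/(20M^2)}$.
- The words of radius $n$ in $y$ with centres in $[0,L]$ are distinct. This follows from (5.3).

Suppose both events occur and $S^{L/2}y\in D$. Choose a ground state $x''$ over $y$ with $x''_{L/2}\ne x_{L/2}$, and let $x'$ equal $x''$ on $[a,b]$ and $x$ elsewhere. Taking the first possible $a$, $b$ and $x''_{[a,b]}$ makes this choice measurable. In all other cases put $x'=x$.

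In the first case, Lemmas 5.1 and 5.3 show that $x$ and $x''$ agree on the $N$-neighbourhoods of $a$ and $b$. Since $x''$ is a ground state, pasting $x_{[a,b]}$ into it gains nothing. By (5.1), in every case,
$$\phi_{[0,L)}(x')\ge\phi_{[0,L)}(x)-C\theta^N.$$
So Proposition 3.2 applies to the chains $z_t=T^tx$ and $z'_t=T^tx'$, with the endpoints of the second replaced by those of the first.

Whenever $x'\ne x$, the event in (3.3) occurs with $t=L/2$. Therefore
$$\nu(D)\le2L\theta^{N/4}+o(1),$$
and the right side tends to zero. Thus $\nu(D)=0$.

By invariance, almost every fibre contains at most one ground state. By Lemma 5.1 it contains exactly one, and this point carries the conditional measure of every optimal measure. The set of ground states is compact. So at each such $y$, a finite window of $y$ determines coordinate $0$ of the ground state. This proves (1).

For (2), define for $\mu\in M_\nu(X,T)$
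$$e(\mu)=\inf_h\mu\{x:x_0\ne h(\pi x)\},$$
where $h$ ranges over the locally constant maps from $Y$ to the alphabet of $X$. The function $e$ is upper semicontinuous, and it vanishes exactly on the one-to-one measures. The compact set of optimal measures depends upper semicontinuously on $\phi$. So the sets
$$U_j=\{\phi:\ e(\mu)<1/j\text{ for every optimal }\mu\}$$
are open. They are dense by (1). If $\phi\in\bigcap_jU_j$, then every optimal measure is one-to-one. The midpoint of two distinct one-to-one measures is not one-to-one, so the optimal measure is unique. ∎

**Remark 5.4.** The preprint [9] is used only to obtain (5.4). Contreras's theorem [5] gives (5.4) on an open dense set. With that in its place, the proof gives the conclusion of (1) on a dense set, which is enough for (2). Theorem 1.3 uses neither result.
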